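# Trek lengths and canonical correlations in Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trek separation determines how many canonical correlations between two sets of variables in a Gaussian graphical model can be nonzero. We determine how large they can be. For every undirected graph, the minimum of $\sum_{j\le k}\operatorname{arcosh}(1/\rho_j)$ over models with bounded condition number equals an explicit constant times the least total length of $k$ disjoint paths between the two sets. For directed graphs whose normalized coefficient matrix has norm less than one, the same lower bound holds with treks in place of paths and with the best possible constant. For mixed graphs we prove matching bounds up to absolute constants. No constant depends on the size of the graph. In dual form, the results are a weighted separation criterion that has trek separation as a limiting case. The proofs combine path expansions of determinants with the maximum principle for matrix functions with positive real part.

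## 1. Introduction

In a Gaussian graphical model, the dependence between two sets of variables $X_A$ and $X_B$ is described by their canonical correlations $\rho_1\ge\rho_2\ge\cdots$. The number of nonzero ones is the rank of the covariance submatrix $\Sigma_{A,B}$. Sullivant, Talaska and Draisma [13] proved that the generic value of this rank is the size of a smallest $t$-separating set. Equivalently, it is the largest number of treks from $A$ to $B$ without sided intersection. Thus the rank is the value of a maximum flow.

We show that the sizes of the canonical correlations are governed by the corresponding *minimum-cost* flow. The statement is simplest for an undirected graph. Let $L_k$ be the least total number of edges in $k$ disjoint paths from $A$ to $B$. Then, for every graph, every $k$ and every $\kappa>1$,

$$
\min_{\Sigma}\ \sum_{j=1}^k\operatorname{arcosh}\frac1{\rho_j}\;=\;L_k\cdot\operatorname{arcosh}\frac{\kappa+1}{\kappa-1},
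$$

where $\Sigma$ ranges over the covariance matrices in the model with condition number at most $\kappa$.

One motivation is to unite two ways in which a graph limits dependence: bottlenecks and distance. The case $L_k=\infty$ of the formula is the rank theorem of [13]. The case $k=1$ is exponential decay of correlations. It follows from the Chebyshev approximation method of Demko, Moss and Smith [3], and at distance one it is Wielandt's inequality [6]. These two cases do not combine to give the general one. Example 2.11 shows a graph in which conditioning on a vertex and applying the decay bound gives an exponent of order $m$, while the formula gives one of order $m^2$.

A second motivation is statistical. Trek separation and its extensions [4, 5, 12] concern exact vanishing. A finite sample can only distinguish canonical correlations above some threshold from zero, so inference about hidden variables depends on how many exceed that threshold. Our results bound this number in terms of *short* disjoint treks. Menger's theorem fails for paths of bounded length [9], and the appropriate dual object turns out to be a separator with weights.

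The numbers $L_k$ also occur in control theory, where their differences are the generic orders of the zeros at infinity of a structured system [2, 14]. That is an asymptotic statement about a fixed graph. The inequalities here hold at fixed parameter values, uniformly over all graphs.

Section 2 states the results for directed, undirected and mixed graphs, in that order. Section 3 contains the proofs. The main idea is to place $\Sigma$ in a holomorphic family of matrices with positive real part. Treks determine how fast the minors of this family decay at infinity, and the maximum principle converts that rate into an inequality for $\Sigma$ itself. The hyperbolic matrices and the Cayley transform that we use are borrowed from the theory of passive electrical networks [1].

## 2. Trek lengths and weighted separation

Throughout, $A$ and $B$ are sets of vertices, which may overlap, and $\|\cdot\|$ is the spectral norm. The canonical correlations $\rho_1\ge\rho_2\ge\cdots$ are the singular values of $\Sigma_{A,A}^{-1/2}\Sigma_{A,B}\Sigma_{B,B}^{-1/2}$, followed by zeros. Enlarging $A$ or $B$ does not decrease any of them. We call

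$$
\delta_j=\operatorname{arcosh}(1/\rho_j)\in[0,\infty]
$$

the *canonical distances*. Thus $\rho_j=\operatorname{sech}\delta_j$, and $\log(1/\rho_j)\le\delta_j\le\log(2/\rho_j)$.

### 2.1. Directed graphs

Let $G$ be a directed acyclic graph. Its model is given by the equations $X_v=\sum_{u\to v}\lambda_{uv}X_u+\varepsilon_v$, with independent errors $\varepsilon_v\sim\mathcal N(0,\phi_v)$ and $\phi_v>0$. Writing $\Lambda=(\lambda_{uv})$ and $\Phi=\operatorname{diag}(\phi_v)$, we have

$$
\Sigma=(I-\Lambda)^{-\top}\Phi(I-\Lambda)^{-1}.
$$

A *trek* from $a$ to $b$ is a pair of directed paths with a common source, the left one ending at $a$ and the right one at $b$. Its *length* is the sum of the lengths of the two paths. A system of treks has *no sided intersection* if its left paths are pairwise disjoint and its right paths are pairwise disjoint.

**Definition 2.1.** Let $L_k$ be the least total length of $k$ treks from $A$ to $B$ with no sided intersection. Set $L_0=0$, and $L_k=\infty$ if there is no such system. Edges have length one unless positive lengths $\ell(e)$ are specified, in which case we write $L_k^\ell$.

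**Definition 2.2.** Give every vertex a nonnegative left weight and a nonnegative right weight. The *cost* of a trek is its length, plus the left weights on its left path, plus the right weights on its right path. The weights *separate $A$ from $B$ at level $T$* if every trek from $A$ to $B$ costs at least $T$. Let $\tau_T$ be the least total weight needed for this.

A $t$-separating set gives such weights by placing weight $T$ on each of its members. Definition 2.2 allows long treks to be blocked more cheaply than short ones. The two definitions are dual, in the same way as for flows over time [8].

**Proposition 2.3.** For every $T>0$ we have $\tau_T=\max_{k\ge0}(kT-L_k)$.

Here is the main result for directed graphs. Its hypothesis concerns the coefficient matrix after the errors have been scaled to unit variance.

**Theorem 2.4 (Directed graphs).** *Suppose that $\|\Phi^{1/2}\Lambda\Phi^{-1/2}\|\le e^{-\gamma}$ with $\gamma>0$. Then for all $A$, $B$, $k$ and $T>0$,*

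$$
\delta_1+\cdots+\delta_k\ \ge\ \gamma L_k, \tag{1}
$$

$$
\sum_j\,(T-\delta_j/\gamma)_+\ \le\ \tau_T. \tag{2}
$$

*More generally, let $r_v\in(0,1)$ and $s_v=\sqrt{\phi_v/(1-r_v^2)}$. Suppose that the matrix $\Gamma$ with entries $\lambda_{uv}s_u/(r_vs_v)$ has norm at most one. Then $\delta_1+\cdots+\delta_k\ge L_k^\ell$, where each edge into $v$ has length $\log(1/r_v)$.*

After division by $T$, the left side of (2) tends to $\operatorname{rank}\Sigma_{A,B}$ as $T\to\infty$. The right side tends to the largest $k$ with $L_k<\infty$, which by Menger's theorem is the size of a smallest $t$-separating set. So the rank bound of [13] is the limit of (2).

**Corollary 2.5.** *Whenever (1) holds for all $k$, we have $\rho_k\le\operatorname{sech}(\gamma L_k/k)$. If moreover $A$ and $B$ are disjoint, then the mutual information satisfies*

$$
I(X_A;X_B)\le\sum_{j\ge1:\,L_j<\infty}\log\coth\bigl(\gamma(L_j-L_{j-1})\bigr).
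$$

**Example 2.6 (Autoregression).** Take the path $1\to2\to\cdots\to n$ with unit error variances and all coefficients equal to $r=e^{-\gamma}$. Let $A$ and $B$ be the even and the odd multiples of $d$, so that $L_1=d$. As $n\to\infty$, the correlation of $\sum_{a\in A}X_a$ with $\sum_{b\in B}X_b$ tends to $2r^d/(1+r^{2d})=\operatorname{sech}(\gamma d)$. Taking $k$ disjoint copies shows that the two sides of (1) can be arbitrarily close, for every $k$ and $\gamma$.

For directed graphs, the hypothesis of Theorem 2.4 cannot be replaced by a bound on the condition number.

**Proposition 2.7.** *For every $d$ there is a directed acyclic model, with sets $A$ and $B$, in which $\Sigma$ has condition number at most $410$, every trek from $A$ to $B$ has more than $d$ edges, and $\rho_1\ge1/4$.*

There is nevertheless a bound for *all* parameter values when $A$ is ancestral, meaning that it contains the parents of its members. A set of exogenous instruments is an example. Let $R_v^2=1-\phi_v/\sigma_{vv}$ be the fraction of the variance of $X_v$ explained by its parents.

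**Theorem 2.8 (Percolation bound).** *Let $A$ be ancestral. Keep the vertices of $A$, and keep every other vertex $v$ independently with probability $R_v^2$. Let $\nu$ be the largest number of disjoint directed paths from $A$ to $B$ among the kept vertices. If $\xi_1,\xi_2,\ldots$ are independent Bernoulli variables with means $\rho_1^2,\rho_2^2,\ldots$, then $\sum_j\xi_j$ is stochastically dominated by $\nu$. In particular,*

$$
\rho_1^2\cdots\rho_k^2\le\mathbb P(\nu\ge k)\qquad\text{and}\qquad\sum_j\rho_j^2\le\mathbb E\,\nu .
$$

The comparison with percolation, and the induction over vertices that proves it, follow the information bounds of Evans and Schulman [7] and Polyanskiy and Wu [11]. The case $k=1$ is a Gaussian counterpart of those bounds.

### 2.2. Undirected graphs

Now let $G$ be undirected. Its model consists of the positive definite matrices $\Sigma$ for which $K=\Sigma^{-1}$ vanishes at all pairs of distinct nonadjacent vertices. Treks are ordinary paths, $L_k$ refers to vertex-disjoint paths, and Definition 2.2 uses one weight per vertex. In this case the bounds are attained in every graph.

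**Theorem 2.9 (Undirected graphs).** *Let $\kappa>1$ and $\gamma=\operatorname{arcosh}\frac{\kappa+1}{\kappa-1}$. As $\Sigma$ ranges over the matrices in the model with condition number at most $\kappa$,*

$$
\min_\Sigma\,(\delta_1+\cdots+\delta_k)=\gamma L_k
\qquad\text{and}\qquad
\max_\Sigma\,\sum_j(T-\delta_j/\gamma)_+=\tau_T .
$$

In particular, Corollary 2.5 applies. We also obtain the worst-case numerical rank up to factors of two.

**Corollary 2.10.** *For $T>0$, let $m(T)$ be the largest number of disjoint paths from $A$ to $B$ with at most $T$ edges each. Among the matrices of Theorem 2.9, the largest possible number of canonical correlations that are at least $\operatorname{sech}(\gamma T)$ lies between $m(T)$ and $2m(2T)$.*

**Example 2.11 (Two lanes).** Arrange $m\ge2$ stages in a row. Each stage has two lanes, one a single vertex and the other a path on $m$ vertices. Join the last vertex of each lane to the first vertex of both lanes of the next stage. Attach a two-element set $A$ before the first stage and a two-element set $B$ after the last in the same way.

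Deleting any one vertex leaves a path from $A$ to $B$ with at most $2m$ edges. So conditioning on one vertex and applying the distance bound gives nothing better than $\delta_2\ge2m\gamma$. But two disjoint paths must traverse all the lanes, so $L_2=m^2+m+2$. Theorem 2.9 gives $\delta_2\ge\gamma(m^2+m+2)/2$.

A single strong edge can make the condition number large, so it is useful to have a local version of the theorem. A *block with parameter $\gamma>0$* is a matrix

$$
D\,(\coth\gamma\cdot I-\operatorname{csch}\gamma\cdot H)\,D \tag{3}
$$

on a subset of the vertices, padded with zeros. Here $D$ is positive diagonal, and $H$ is real symmetric with $\|H\|\le1$. The middle factor is an arbitrary symmetric matrix with spectrum in $[\tanh(\gamma/2),\coth(\gamma/2)]$. Blocks are therefore the diagonal rescalings of positive definite matrices with condition number at most $\coth^2(\gamma/2)$.

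Given edge lengths $\ell$, call a positive definite matrix $K$ *$\ell$-admissible* if it is a sum of blocks, where a block with parameter $\gamma$ has nonzero off-diagonal entries only on edges with $\ell(e)\le\gamma$.

**Theorem 2.12.** *The minimum of $\delta_1+\cdots+\delta_k$ over all $\ell$-admissible concentration matrices is $L_k^\ell$.*

For instance, a walk-summable model is a sum of positive definite $2\times2$ blocks, one for each edge [10], together with diagonal terms at isolated vertices. If the block on $e$ has normalized off-diagonal entry $c_e$, then Theorem 2.12 applies with $\ell(e)=\operatorname{arcosh}(1/|c_e|)$.

The extremal matrices are special, but $L_k$ also describes typical ones, regardless of the size of the graph.

**Proposition 2.13.** *Let $G$ have maximum degree $\Delta$, let $A$ and $B$ be disjoint, and let $L_k<\infty$. Let $K$ have unit diagonal and independent edge entries, uniform on $[-h,h]$, where $0<\Delta h\le1/2$. Then $\sum_{j\le k}\delta_j\ge L_k\log\frac1{\Delta h}$ always holds, and*

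$$
\mathbb E\sum_{j\le k}\delta_j\le L_k\log\frac{60}{h}.
$$

### 2.3. Mixed graphs

We use the mixed graphs of [13]. The vertex set is partitioned as $V=U\cup W$, with undirected edges inside $U$ and bidirected edges inside $W$. The directed edges are acyclic, and none points from $W$ to $U$. The covariance matrix is

$$
\Sigma=(I-\Lambda)^{-\top}\begin{pmatrix}K^{-1}&0\\0&\Phi\end{pmatrix}(I-\Lambda)^{-1}. \tag{4}
$$

Here $K$ and $\Phi$ are positive definite, with off-diagonal entries supported on the undirected and the bidirected edges, respectively.

A trek now has a middle part that joins the sources of its left and right paths. This part is a single vertex, an undirected path or one bidirected edge, and its edges count toward the length. Having no sided intersection also requires the middle parts that lie in $U$ to be disjoint. Definition 2.2 gains a middle weight for each vertex of $U$, and Proposition 2.3 remains valid.

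After rescaling the variables, we may assume that $K$ and $\Phi$ have unit diagonal. The *strength* of the parameters is then the largest of $\|\Lambda\|$, $\|K-I\|$ and $\|\Phi-I\|$.

**Theorem 2.14 (Mixed graphs).** *Let $0<r<1/5$. As the parameters range over those of strength at most $r$,*

$$
L_k\log\frac1{5r}\ \le\ \inf\,(\delta_1+\cdots+\delta_k)\ \le\ L_k\log\frac3r+k\log4 .
$$

*Moreover, multiply a generic vector of edge parameters by $t$. As $t\downarrow0$, the canonical correlation $\rho_j$ has exact order $t^{L_j-L_{j-1}}$ for every $j$ with $L_j<\infty$. The others vanish identically.*

The last assertion contains the generic rank theorem of [13].

**Example 2.15 (Weak instruments).** Take disjoint directed paths of length $m$ from $a_1$ to $b_1$ and from $a_2$ to $b_2$, and add the edge $a_1\to b_2$. For $A=\{a_1,a_2\}$ and $B=\{b_1,b_2\}$ we have $L_1=1$ and $L_2=2m$. So $\rho_2$ has order $t^{2m-1}$, although no trek from $A$ to $B$ has more than $m$ edges.

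## 3. Proofs

We begin with tools that apply to all three kinds of graphs. Directed graphs are the case of (4) with $U=\varnothing$ and $\Phi$ diagonal. Undirected graphs are the case with $W=\varnothing$ and $\Lambda=0$. The following path expansion is standard.

**Lemma 3.1.** *Let $N$ be an invertible matrix, and let $I,J$ be index sets of size $k$. Then*

$$
\det(N^{-1})_{I,J}=\pm\det N_{J^c,I^c}/\det N .
$$

*Every nonzero term in the Leibniz expansion of the numerator contains the entries of $N$ along $k$ disjoint paths from $I$ to $J$ in the directed graph of $N$.*

*Proof.* The identity is Jacobi's. A term corresponds to a bijection $\pi:J^c\to I^c$. Start at $i\in I$ and apply $\pi$ until $J$ is reached. Since $\pi$ is injective and takes no value in $I$, this produces $k$ disjoint paths. ∎

Let $E$ be the $V\times U$ inclusion matrix, and let $\widetilde\Phi$ be $\Phi$ padded with zeros to size $V\times V$. Put

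$$
N=\begin{pmatrix}I-\Lambda^\top&E&-\widetilde\Phi\\0&K&E^\top\\0&0&I-\Lambda\end{pmatrix}, \tag{5}
$$

and denote the indices in the three blocks by $v^L$, $u^M$ and $v^R$. The upper right block of $N^{-1}$ is $\Sigma$.

Let $\widetilde G$ be the directed graph of the off-diagonal positions of (5) that are allowed to be nonzero. An arc that comes from an edge of $G$ has the length of that edge, and all other arcs have length zero. As in [13], paths from $a^L$ to $b^R$ in $\widetilde G$ correspond to treks from $a$ to $b$. Disjoint paths correspond to treks with no sided intersection.

*Proof of Proposition 2.3.* The linear program dual to Definition 2.2 assigns masses $f_P\ge0$ to the paths $P$ from $A^L$ to $B^R$, with total mass at most one through each vertex. It maximizes $\sum_P(T-\operatorname{length}P)f_P$. This is a minimum-cost flow problem with integer capacities, so it has an integral optimum [8]. An integral solution is a system of disjoint paths. ∎

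Since

$$
\sum_j(T-\delta_j/\gamma)_+=\max_{k\ge0}\Bigl(kT-\gamma^{-1}\sum_{j\le k}\delta_j\Bigr), \tag{6}
$$

it follows that (1) implies (2).

Call a complex matrix $M$ *accretive* if $M+M^*$ is positive definite. This property passes to principal submatrices, inverses and congruent matrices, and hence also to Schur complements. The next lemma is the main step.

**Lemma 3.2.** *Suppose that the parameters in (4) are the values at $\zeta=1$ of holomorphic functions on the half-plane $\operatorname{Re}\zeta>0$, supported on the same graph. Assume the following.*

*(a) The matrix $\Sigma(\zeta)$ is defined and accretive throughout the half-plane.*

*(b) As $\operatorname{Re}\zeta\to\infty$, uniformly in $\operatorname{Im}\zeta$, the parameter of each edge $e$ is $O(e^{-\ell(e)\operatorname{Re}\zeta})$, and the diagonal entries of $K$ and $\Phi$ tend to positive limits.*

*Then the canonical distances of $\Sigma(1)$ satisfy $\delta_1+\cdots+\delta_k\ge L_k^\ell$.*

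*Proof.* Write $L=L_k^\ell$. If $L=\infty$, then Lemma 3.1 shows that all $k\times k$ minors of $\Sigma_{A,B}$ vanish, so $\delta_k=\infty$. We may therefore assume that $L<\infty$ and $\rho_k>0$. By (b), the matrix (5) tends to an invertible limit. Lemma 3.1 now gives

$$
\text{every }k\times k\text{ minor of }\Sigma(\zeta)_{A,B}\text{ is }O(e^{-L\operatorname{Re}\zeta}). \tag{7}
$$

Suppose first that $A$ and $B$ are disjoint, so that $\rho_1<1$. Pass to canonical variates of $\Sigma(1)$, and multiply both members of the $j$th pair by $(1-\rho_j^2)^{-1/4}$. This gives a real invertible matrix $P=P_A\oplus P_B$, independent of $\zeta$. Set

$$
M(\zeta)=P^\top\Sigma(\zeta)_{A\cup B,A\cup B}\,P .
$$

Then $M(1)$ is the direct sum of an identity matrix and the matrices

$$
\begin{pmatrix}\coth\delta_j&\operatorname{csch}\delta_j\\ \operatorname{csch}\delta_j&\coth\delta_j\end{pmatrix}, \tag{8}
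$$

one for each $j$ with $\rho_j>0$. Define

$$
J=(M+I)^{-1},\qquad S=(M-I)J=I-2J .
$$

Since $M$ is accretive, $\|(M+I)x\|$ is at least $\|x\|$ and at least $\|(M-I)x\|$ for every $x$. Thus $\|J\|\le1$ and $\|S\|\le1$ on the half-plane. In the same way, $\|(M_{A,A}+I)^{-1}\|\le1$.

Let $f(\zeta)$ be the minor of $S(\zeta)_{A,B}$ on the first $k$ canonical pairs. It is holomorphic, and $|f|\le1$. The matrix (8) has eigenvalues $\coth(\delta_j/2)$ and $\tanh(\delta_j/2)$, with eigenvectors $(1,1)$ and $(1,-1)$. The map $x\mapsto(x-1)/(x+1)$ sends these eigenvalues to $e^{-\delta_j}$ and $-e^{-\delta_j}$. The corresponding block of $S(1)$ therefore has off-diagonal entry $e^{-\delta_j}$, and

$$
f(1)=e^{-(\delta_1+\cdots+\delta_k)} .
$$

The $(A,B)$ block of the equation $(M+I)J=I$ gives

$$
S_{A,B}=2\,(M_{A,A}+I)^{-1}\,P_A^\top\,\Sigma_{A,B}\,P_B\,J_{B,B}.
$$

All factors other than $\Sigma_{A,B}$ are bounded. By (7) and the Cauchy–Binet formula, $f(\zeta)=O(e^{-L\operatorname{Re}\zeta})$. Together with $|f|\le1$, this shows that $e^{L\zeta}f(\zeta)$ is bounded on the half-plane. Its modulus has upper limit at most one at every point of the imaginary axis. By the Phragmén–Lindelöf principle, its modulus is at most one everywhere. At $\zeta=1$ this is the claimed inequality.

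Now let $C=A\cap B$ have $c>0$ elements. If $k\le c$, then $L=0$ and there is nothing to prove. Otherwise, $\delta_1=\cdots=\delta_c=0$, and the remaining distances are those between $A\setminus C$ and $B\setminus C$ in the Schur complement of $\Sigma(1)_{C,C}$. The Schur complement of $\Sigma(\zeta)_{C,C}$ is holomorphic and accretive. Each minor of size $k-c$ of its $(A\setminus C,B\setminus C)$ block is, up to sign, a minor in (7) divided by $\det\Sigma(\zeta)_{C,C}$. By (b), this denominator has a positive limit. So the preceding argument applies to the Schur complement, with $k-c$ in place of $k$. ∎

For bounds in the other direction, note that the $j$th singular value of $\Sigma_{A,B}$ lies between $\rho_j/\|\Sigma^{-1}\|$ and $\rho_j\|\Sigma\|$. Hence, for all $k$-element subsets $A'\subseteq A$ and $B'\subseteq B$,

$$
\delta_1+\cdots+\delta_k\le k\log(2\|\Sigma\|)-\log|\det\Sigma_{A',B'}| . \tag{9}
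$$

### 3.1. Proofs for directed graphs

*Proof of Theorem 2.4.* The first statement is the case $r_v=e^{-\gamma}$ of the second. Replace $X_v$ by $X_v/s_v$, which does not change the canonical correlations. Then $\lambda_{uv}=\Gamma_{uv}r_v$ and $\phi_v=1-r_v^2$. With $z_v=r_v^{\zeta}$, define

$$
\lambda_{uv}(\zeta)=\Gamma_{uv}z_v,\qquad\phi_v(\zeta)=1-z_v^2 .
$$

Condition (b) of Lemma 3.2 is immediate. For (a), let $e_v$ be the $v$th unit vector and $g_v$ the $v$th column of $\Gamma$. Then

$$
\Sigma(\zeta)^{-1}=\sum_v\frac{(e_v-z_vg_v)(e_v-z_vg_v)^\top}{1-z_v^2}.
$$

Comparing the coefficients of $e_ve_v^\top$, $g_vg_v^\top$ and $e_vg_v^\top+g_ve_v^\top$ shows that this equals

$$
\frac12(I-\Gamma\Gamma^\top)+\frac14\sum_v\left[\frac{1-z_v}{1+z_v}(e_v+g_v)(e_v+g_v)^\top+\frac{1+z_v}{1-z_v}(e_v-g_v)(e_v-g_v)^\top\right].
$$

The first term is positive semidefinite. The scalar coefficients in the sum have positive real part because $|z_v|<1$, and the real vectors $e_v\pm g_v$ span the whole space. So $\Sigma(\zeta)^{-1}$ is accretive, and hence so is $\Sigma(\zeta)$. Lemma 3.2 completes the proof. ∎

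*Proof of Corollary 2.5.* The first claim follows from $k\delta_k\ge\delta_1+\cdots+\delta_k$. For the second, put $F(x)=\log\coth x$ and $d_j=L_j-L_{j-1}$. Then $d_j\ge1$ whenever $L_j<\infty$, and $I(X_A;X_B)=\sum_jF(\delta_j)$. Since $F$ is convex,

$$
F(\delta_j)-F(\gamma d_j)\le F'(\delta_j)(\delta_j-\gamma d_j).
$$

The numbers $-F'(\delta_j)$ are positive and nonincreasing in $j$. The partial sums of $\delta_j-\gamma d_j$ are nonnegative by (1). Summation by parts over the indices with $\delta_j<\infty$ gives the result. ∎

*Proof of Proposition 2.7.* For $1\le i\le d$, let $O_i(\theta)$ be the rotation through $\theta$ in the coordinate plane $(i-1,i)$ of $\mathbb C^{\{0,\ldots,d\}}$. Put $O=O_d\cdots O_1$. Then

$$
O(0)=I,\qquad O_{ij}=0\ \text{ for }j>i+1,\qquad (O^{-1})_{0d}=O_{d0}=\pm\sin^d\theta,
$$

and $\|O(\theta)^{\pm1}\|\le e^{d|\operatorname{Im}\theta|}$.

Let $\theta(z)=c\sum_{m=1}^{p}z^m/m$, with $c$ chosen so that $\theta(1)=\pi/2$. The sums $\sum_{m\le p}\sin(mx)/m$ are bounded by $2$ in absolute value, and $c\to0$ as $p\to\infty$. So for large $p$ we have $|\operatorname{Im}\theta|\le1/d$ on the unit circle.

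Let $Z$ be the $n\times n$ nilpotent upper shift matrix, and let $Q$ be the real block matrix $O(\theta(Z))$. Its indices are pairs consisting of a level in $\{0,\ldots,d\}$ and a time in $\{1,\ldots,n\}$. Because $\theta(0)=0$, the matrix $I-Q$ is the coefficient matrix of an acyclic graph whose edges go forward in time. Each edge raises the level by at most one. Both $Q$ and $Q^{-1}$ are block Toeplitz with symbols bounded by $e$, so their norms are at most $e$.

Give each vertex of level $0$ a new parent, with coefficient one. Let $A$ be the set of these parents, let $B$ be level $d$, and set all error variances to one. Every trek from $A$ to $B$ is a directed path with at least $d+1$ edges. For the enlarged graph, $\|I-\Lambda\|\le e+1$ and $\|(I-\Lambda)^{-1}\|\le2e$. So the condition number of $\Sigma$ is at most $4e^2(e+1)^2<410$.

Finally, $\Sigma_{A,A}=I$, $\|\Sigma_{B,B}\|\le2e^2$ and $\Sigma_{A,B}=\pm\sin^d\theta(Z)$. The sum of the entries of $\sin^d\theta(Z)$, divided by $n$, tends to $\sin^d\theta(1)=1$. Hence $\liminf_n\rho_1\ge1/(\sqrt2\,e)>1/4$. ∎

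*Proof of Theorem 2.8.* Number the vertices in a topological order that begins with $A=\{1,\ldots,a\}$. Let $\mathcal H_v$ be the span of $X_1,\ldots,X_v$, with covariance as the inner product. Fix $k$. For a subspace $\mathcal B$, let $h(\mathcal B)$ be the probability that $\sum_j\xi_j\ge k$, where the means of the $\xi_j$ are the squared canonical correlations of $\mathcal H_a$ and $\mathcal B$.

These means are the eigenvalues of the compression $Q$ to $\mathcal H_a$ of the orthogonal projection onto $\mathcal B$. The generating function of $\sum_j\xi_j$ is $\det(I+(z-1)Q)$, which is affine along rank-one changes of $Q$. Thus, for a fixed subspace $\mathcal B'$ and unit vectors $x\perp\mathcal B'$,

$$
h(\mathcal B'+\mathbb Rx)=h(\mathcal B')+q(x),
$$

where $q$ is a quadratic form that depends only on the projection of $x$ to $\mathcal H_a$. It is nonnegative on $\mathcal B'^\perp$, because enlarging a subspace does not decrease any canonical correlation.

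Let $v>a$, and scale $X_v$ to unit variance. Write $X_v=rY+s\eta$, where $r=R_v$ and $r^2+s^2=1$. Here $Y$ is a combination of the parents of $v$ with $\|Y\|\le1$, and $\eta$ is a unit vector orthogonal to $\mathcal H_{v-1}$. Let $\pi_c:\mathcal H_v\to\mathcal H_{v-1}$ be the linear map that fixes $\mathcal H_{v-1}$ and sends $X_v$ to $cY$. We claim that every $\mathcal B\subseteq\mathcal H_v$ satisfies

$$
h(\mathcal B)\le s^2h(\pi_0\mathcal B)+r^2\sup_c h(\pi_c\mathcal B). \tag{10}
$$

This is trivial if $\mathcal B\subseteq\mathcal H_{v-1}$. Otherwise, write $\mathcal B=\mathcal B'+\mathbb R(X_v+w)$, where $\mathcal B'=\mathcal B\cap\mathcal H_{v-1}$ and $w\in\mathcal H_{v-1}$ is orthogonal to $\mathcal B'$. Let $y$ be the component of $Y$ orthogonal to $\mathcal B'$. Let $\hat w=w/\|w\|$, or $\hat w=0$ if $w=0$. Write

$$
ry+w=\alpha\hat w+ry',
$$

where $y'$ is the component of $y$ orthogonal to $w$. Since $\|y'\|\le1$, we have

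$$
n^2:=\|ry+w\|^2+s^2\ \ge\ \alpha^2+\|y'\|^2,
\qquad
h(\mathcal B)=h(\mathcal B')+q(ry+w)/n^2 .
$$

Let $\mu$ be the maximum of $q$ on the unit ball of the span of $y$ and $w$. Apply the triangle inequality for $\sqrt q$ to the decomposition

$$
ry+w=s\,(s\alpha\hat w)+r\,(r\alpha\hat w+y'),
$$

and then apply Cauchy–Schwarz. The result is

$$
q(ry+w)\le\bigl(s^2q(\hat w)+r^2\mu\bigr)\bigl(\alpha^2+\|y'\|^2\bigr).
$$

Since $h(\pi_0\mathcal B)=h(\mathcal B')+q(\hat w)$ and $\sup_ch(\pi_c\mathcal B)=h(\mathcal B')+\mu$, this proves (10).

Start with the span of $X_B$, and process the vertices outside $A$ in decreasing order. Apply $\pi_0$ if the vertex is discarded, and a nearly optimal $\pi_c$ if it is kept. By (10), the initial value of $h$ is at most the expected final value, up to an arbitrarily small error.

The final subspace lies in $\mathcal H_a$, so its value of $h$ is one if its dimension is at least $k$, and zero otherwise. Its dimension is the rank of a matrix $((I-\Lambda')^{-1})_{A,B}$, where $\Lambda'$ is supported on the edges of $G$ that enter kept vertices outside $A$. By Lemma 3.1, this rank is at most $\nu$. Hence $\mathbb P(\sum_j\xi_j\ge k)\le\mathbb P(\nu\ge k)$. ∎

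### 3.2. Proofs for undirected graphs

*Proof of Theorem 2.12.* In each block (3), replace $\gamma$ by $\gamma\zeta$. The middle factor becomes

$$
\tfrac12\tanh(\gamma\zeta/2)\,(I+H)+\tfrac12\coth(\gamma\zeta/2)\,(I-H).
$$

Both scalar coefficients have positive real part when $\operatorname{Re}\zeta>0$. The matrices $I\pm H$ are positive semidefinite and sum to $2I$. So each block is accretive on its own vertex set. These sets cover $V$, and therefore $K(\zeta)$ and its inverse are accretive.

As $\operatorname{Re}\zeta\to\infty$, the block tends to $D^2$, and its off-diagonal entries are $O(e^{-\gamma\operatorname{Re}\zeta})$. Lemma 3.2 gives the lower bound.

For equality we may assume that $L_k^\ell<\infty$. Choose an optimal system of $k$ paths. On each of its edges $e$, place the block $K_{\ell(e)}$, where

$$
K_x=\begin{pmatrix}\coth x&-\operatorname{csch}x\\-\operatorname{csch}x&\coth x\end{pmatrix}.
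$$

Put a diagonal entry $1$ at each vertex that meets none of these edges. The resulting matrix is $\ell$-admissible. We have

$$
\frac{\operatorname{csch}x\operatorname{csch}y}{\coth x+\coth y}=\operatorname{csch}(x+y),
\qquad
\coth x-\frac{\operatorname{csch}^2x}{\coth x+\coth y}=\coth(x+y).
$$

So marginalizing the common vertex of consecutive blocks $K_x$ and $K_y$ leaves $K_{x+y}$. The ends of a path of length $x$ therefore have correlation $\operatorname{sech}x$. Different paths are independent, so the canonical distances between the two sets of ends are the lengths of the paths. Enlarging these sets to $A$ and $B$ can only decrease the distances. ∎

*Proof of Theorem 2.9.* The definition of $\gamma$ says that $\kappa=\coth^2(\gamma/2)$. A concentration matrix with condition number at most $\kappa$ is thus a single block with parameter $\gamma$. Theorem 2.12, with all lengths equal to $\gamma$, gives (1).

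Now consider the extremal matrix constructed above. On the nontrivial paths, divide row and column $v$ by the square root of the degree of $v$ in its path. This part becomes $\coth\gamma\cdot I-\operatorname{csch}\gamma\cdot H$, where $H$ is a normalized adjacency matrix and so has norm at most one. The other diagonal entries equal $1$, which lies in $[\tanh(\gamma/2),\coth(\gamma/2)]$. The rescaled matrix has condition number at most $\kappa$ and the same canonical correlations.

This proves the first equality. The second follows from (6) and Proposition 2.3. ∎

*Proof of Corollary 2.10.* For the lower bound, apply the same construction to $m(T)$ disjoint paths of length at most $T$. For the upper bound, suppose that $\delta_k\le\gamma T$. Then $L_k\le kT$ by (1). So at least half of the paths in an optimal system have length at most $2T$. ∎

*Proof of Proposition 2.13.* Since $\|K-I\|\le\Delta h$, Theorem 2.9 applies with $\cosh\gamma=1/(\Delta h)$. This gives the first claim.

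For the second, write $L=L_k$ and choose an optimal system of paths. Let $A'$ and $B'$ be its sets of ends, $V'$ its vertex set, and $w_1,\ldots,w_L$ the entries of $K$ on its edges. Condition on all other entries. The Schur complement $K'=(\Sigma_{V',V'})^{-1}$ has diagonal entries at most one, so $\det K'\le1$. By Lemma 3.1,

$$
|\det\Sigma_{A',B'}|\ge|p|,\qquad\text{where }p=\det K'_{V'\setminus B',\,V'\setminus A'} .
$$

This is an $L\times L$ determinant, and it has degree at most two in each $w_i$. Its part of degree $L$ is $\pm w_1\cdots w_L$, because the only bijection $V'\setminus B'\to V'\setminus A'$ along the edges of the paths moves every vertex forward.

Let $x$ be uniform on $[-1,1]$. For every $z\in\mathbb C$,

$$
\mathbb E\log|x-z|\ge\log\max(1,|z|)-1 .
$$

For $|z|\le1$, this follows by replacing $z$ with its real part and integrating. For $|z|>1$, symmetry shows that the expectation is $\log|z|+\frac12\mathbb E\log|1-x^2/z^2|$, which is at least $\log|z|+\log2-1$.

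A polynomial $g$ of degree at most two, with leading coefficient $c$ and roots $z_i$, has $|g'(0)|\le2|c|\prod_i\max(1,|z_i|)$. Hence

$$
\mathbb E\log|g(hx)|\ge\log|g'(0)|+\log\frac{h}{2e^2}.
$$

Applying this to each $w_i$ in turn gives $\mathbb E\log|p|\ge L\log(h/2e^2)$. Now use (9), together with $\|\Sigma\|\le2$, $k\le L$ and $8e^2<60$. ∎

### 3.3. Proof of Theorem 2.14 (mixed graphs)

For the lower bound, multiply all edge parameters by $(5r)^{\zeta-1}$. Their strength is less than $1/5$ on the half-plane. Each of the three factors in (4) is then within $1/4$ of the identity, so

$$
\|\Sigma(\zeta)-I\|\le(5/4)^3-1<1 .
$$

Thus $\Sigma(\zeta)$ is accretive, and Lemma 3.2 applies with all lengths equal to $\log(1/5r)$.

For the remaining claims we need to know that terms do not cancel. The cycle reversal argument below is the one behind the cancellation-free expansion in [4]. Let $L_k<\infty$, and choose an optimal trek system with ends $A'$ and $B'$. Let $p$ be the numerator of $\det\Sigma_{A',B'}$ given by Lemma 3.1 and (5), viewed as a polynomial in the edge parameters. It has degree at most two in each parameter. The trek system, completed by diagonal entries of $N$, contributes a monomial of degree $L_k$.

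**Lemma 3.3.** *The coefficient of this monomial in $p$ is a nonzero integer.*

*Proof.* Interchanging the first and third block columns of (5) gives a symmetric matrix, of which $p$ is a minor up to sign. A term of this minor is a bijection $\pi$ from the remaining rows to the remaining columns. Associate with it the multigraph of unordered pairs $\{x,\pi(x)\}$. The degree of each index in this multigraph does not depend on $\pi$.

The monomial of the term determines the multiplicities of all pairs that carry edge parameters. The other nonzero positions belonging to a vertex $v$ form a path that ends in a loop. This path is $v^R,v^L$ if $v\in W$, and $v^R,v^L,v^M$ if $v\in U$. The prescribed degrees determine the multiplicities of these positions one after another, starting from $v^R$. So the monomial determines the multigraph.

The components of the multigraph are cycles and paths. The direction of each path is forced by the deleted rows and columns. Two terms with the same monomial therefore differ only by reversing cycles, and so they have the same sign. ∎

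Set all parameters outside the chosen trek system to zero, and let the others range over $[-r/2,r/2]$. Each row and column of $\Lambda$, $K-I$ and $\Phi-I$ has at most two nonzero entries, so the strength is at most $r$.

If a quadratic $c_0+c_1x+c_2x^2$ is bounded by $\mu$ on $[-h,h]$, then $|c_i|(h/\sqrt2)^i\le\mu$ for $i=0,1,2$. Apply this one variable at a time, with $h=r/2$. By Lemma 3.3, some choice of the parameters has $|p|\ge(r/3)^{L_k}$. Since $0<\det N=\det K\le1$ and $\|\Sigma\|\le2$, inequality (9) gives the upper bound.

Finally, scale the edge parameters by $t$. Then $\Sigma\to I$ as $t\downarrow0$, so $\rho_1\cdots\rho_k$ is within constant factors of the largest $k\times k$ minor of $\Sigma_{A,B}$ in absolute value. By Lemma 3.1, all these minors are $O(t^{L_k})$, and they vanish if $L_k=\infty$. If $L_k<\infty$, then Lemma 3.3 shows that in one of them the coefficient of $t^{L_k}$ is a nonzero polynomial in the parameters. So for generic parameters, $\rho_1\cdots\rho_k$ has exact order $t^{L_k}$ for every such $k$. Taking ratios of consecutive products completes the proof. ∎

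## 4. Conclusions and open problems

Minimum-cost trek systems control the canonical correlations of a Gaussian graphical model, just as maximum trek systems control their number. The bounds can be computed by a network flow algorithm. They allow hidden variables, because they hold for any subsets $A$ and $B$ of the vertices. Read in reverse, they constrain an unknown graph. Under the hypotheses of Theorem 2.4 or 2.9, the observed canonical correlations force it to contain $k$ treks without sided intersection and of total length at most $(\delta_1+\cdots+\delta_k)/\gamma$.

The answer is exact for each undirected graph. For directed graphs, Theorem 2.4 is optimal over all graphs, but for an individual graph Theorem 2.14 determines the minimum only up to a constant per edge and per trek. It would be good to know whether the exact minimum has a combinatorial description.

We have also determined the extreme values of the partial sums of the $\delta_j$, but not those of a single $\delta_k$, for which Corollary 2.10 loses factors of two. Finally, Theorem 2.8 requires $A$ to be ancestral. A counterpart for arbitrary $A$ and $B$ would give a quantitative form of trek separation for directed models with no restriction on their parameters.
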